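# The Price of Accuracy in Monotone Monge Matching: Tight Bounds Under Gap-ETH

Claude

*Autonomous unpublished manuscript*

Agrawal, Ding, Saberi, and Ye used the correlation gap to obtain a $(1-1/e)$-approximation for $d$-dimensional maximum matching when the weight array is nonnegative, monotone, and Monge. We determine how far this guarantee can be improved, and at what cost. For any nonnegative monotone array with side $T$ and $N=T^d$ entries, we find a $(1-\epsilon)$-approximation in time $2^{O(d/\epsilon)}(\log T)^{O(1)}+O(dT\log T)$, given random access to the entries. Under the gap exponential time hypothesis (Gap-ETH), the exponent $d/\epsilon$ is optimal up to a constant factor even for monotone Monge arrays, both for each fixed $d\ge12$ and for each small fixed $\epsilon$. For nonnegative Monge arrays that need not be monotone, we give an approximation scheme with time quasi-polynomial in $N$, and show that quasi-polynomial time is necessary under Gap-ETH.

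*Subject classifications*: multidimensional matching; Monge property; submodularity; approximation schemes; lower bounds.

## 1. Introduction

Planners often have to group resources of several kinds. A contractor may form $T$ crews, each with one worker from each of $d$ trades. A risk analyst who has observed $d$ losses separately may look for the most damaging way to combine the observations. Both face the problem

$$\text{OPT}=\max_{\pi_1,\dots,\pi_d}\ \sum_{t=1}^{T}W(\pi_1(t),\dots,\pi_d(t)), \tag{1}$$

where $W:[T]^d\to\mathbb R_+$ and the $\pi_i$ are permutations of $[T]=\{1,\dots,T\}$. The $T$ tuples in the sum form a *perfect matching*.

For general arrays, approximating (1) within some factor of order $d/\log d$ is NP-hard (Hazan et al. 2006). The Monge property makes the minimization version easy (Bein et al. 1995). Maximization stays NP-hard for $d=3$, because the array $\min\{a_i+b_j+c_k,B\}$ encodes numerical three-dimensional matching. Agrawal et al. (2012, Proposition 4) proved that a uniformly random matching earns at least $(1-1/e)\text{OPT}$ in expectation when $W$ is monotone and Monge. To our knowledge, no better guarantee has been published for this class.

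The class contains submodular welfare maximization with $d$ goods and $T$ identical players. There, beating $1-1/e$ is NP-hard for succinctly described utilities (Khot et al. 2008) and needs exponentially many value queries (Mirrokni et al. 2008). That special case can be solved exactly in time $2^{O(d)}T^{O(1)}$, however. These lower bounds therefore neither apply to an explicitly given array nor show how the difficulty grows with the accuracy.

Approximation schemes are known for related problems whose objective depends on sums of numbers. Haus (2015) gives one for bottleneck assignment with fixed $d$, and Chen et al. (2022) find nearly optimal running times for $\ell_q$-norm load balancing. Altschuler and Boix-Adserà (2021) prove hardness for the fractional version of (1) with implicitly given arrays.

### 1.1. Price of Accuracy

We ask how much time a $(1-\epsilon)$-approximation of (1) requires.

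**Definition 1.** An array $W$ is *monotone* if it is nondecreasing in each coordinate. It is *Monge* if $W(x\vee y)+W(x\wedge y)\le W(x)+W(y)$ for all $x,y$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Throughout, arrays are nonnegative, $d,T\ge2$, $N=T^d$, and logarithms are binary. Reading an entry or doing arithmetic on entries takes unit time. Algorithms are deterministic unless stated otherwise.

Our lower bounds assume Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017). It states that, for some $\gamma_0,\delta_0>0$, no algorithm with time $O(2^{\gamma_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\delta_0)m$ clauses can be satisfied.

### 1.2. Our Results

- *Lower bound for monotone Monge arrays.* Under Gap-ETH, a $(1-\epsilon)$-approximation needs time $2^{\Omega(d/\epsilon)}$. This holds for each fixed $d\ge12$ as $\epsilon\to0$, and for each small fixed $\epsilon$ as $d\to\infty$.

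- *A matching upper bound for all monotone arrays.* Time $2^{O(d/\epsilon)}(\log T)^{O(1)}+O(dT\log T)$ suffices. Thus $1-1/e$ improves to $1-\epsilon$ in time polynomial in $N$, without the Monge property. Under Gap-ETH, the best degree of this polynomial is $\Theta(1/(\epsilon\log(1/\epsilon)))$ as $\epsilon\to0$.

- *Monge arrays without monotonicity.* A randomized algorithm earns $\text{OPT}/4$ in expectation in time $N^{O(1)}$, and accuracy $1-\epsilon$ is possible in time $N^{O(\log^2N/\epsilon)}$. Under Gap-ETH, some constant accuracy needs time $N^{\Omega(\log N/(\log\log N)^2)}$.

Of the two hypotheses used by Agrawal et al., monotonicity alone therefore gives a polynomial-time approximation scheme. Under Gap-ETH, the Monge property alone does not.

Section 2 proves the upper bounds, §3 constructs the hard arrays, and §4 gives two applications.

## 2. Upper Bounds

**Theorem 1.** *For every monotone array and every $\epsilon\in(0,1)$, a perfect matching of weight at least $(1-\epsilon)\mathrm{OPT}$ can be found in time $2^{O(d/\epsilon)}(\log T)^{O(1)}+O(dT\log T)$.*

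**Theorem 2.** *For every Monge array,*

*(i) a perfect matching of weight at least $(1-\epsilon)\mathrm{OPT}$ can be found in time $N^{O(\log^2N/\epsilon)}$, for any $\epsilon\in(0,1)$;*

*(ii) a random perfect matching of expected weight at least $\mathrm{OPT}/4$ can be found in polynomial time.*

The proof of Theorem 1 halves a nearly optimal matching repeatedly and describes the resources used by each part with $O(d/\epsilon)$ bits. Rounding by rank goes back to Fernandez de la Vega and Lueker (1981). Dynamic programming over balanced halvings is used for integer programs by Jansen and Rohwedder (2023). The additional work here is to find descriptions whose length has no factor logarithmic in $T$, $d$, or $1/\epsilon$.

### 2.1. Creating Spare Capacity

In §§2.1–2.3 we assume that $1/\epsilon$ is an integer greater than 5 and obtain the ratio $1-5\epsilon$. Reverse every axis, so that $W$ is nonincreasing, and call the indices *ranks*. Extend $W$ by zero to all positive ranks. It remains nonincreasing. An *infinite matching* is a sequence of tuples that uses every positive rank exactly once in each coordinate.

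A finite list of tuples is a *packing* if, for all $i$ and $r$, at most $r$ of them have $i$th rank at most $r$. A packing yields a perfect matching of at least the same weight. In each coordinate, replace the $j$th smallest rank by $j$. Then discard the tuples outside $[T]^d$ and complete the rest arbitrarily.

**Lemma 1.** *There are integers $K_i\ge8/\epsilon$ with $\sum_iK_i\le72d/\epsilon$ for which the following holds. Put*

$$\sigma_i(r)=r+\lfloor r/K_i\rfloor,\qquad W'(y)=W(\sigma_1(y_1),\dots,\sigma_d(y_d)).$$

*Then some infinite matching has $W'$-weight at least $(1-3\epsilon)\mathrm{OPT}$.*

**Proof.** Extend an optimal matching by the tuples $(t,\dots,t)$ for $t>T$. Delete each tuple independently with probability $\epsilon$. Call $K$ *admissible* for coordinate $i$ if, for every $j\ge1$, at least $j$ tuples with $i$th rank at most $jK$ are deleted.

For a positive integer $m$, the Chernoff bound shows that $K=8m/\epsilon$ is inadmissible with probability at most $\sum_{j\ge1}e^{-mj}\le2e^{-m}$. The least admissible $K_i$ of this form therefore has mean at most $24/\epsilon$. By Markov's inequality, with positive probability $\sum_iK_i\le72d/\epsilon$ and the deleted weight is at most $3\epsilon\,\text{OPT}$. Almost surely, infinitely many tuples survive.

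Renumber the surviving ranks consecutively in each coordinate. If rank $x$ becomes $y$ in coordinate $i$, then $x\ge y+\lfloor x/K_i\rfloor\ge\sigma_i(y)$. So the new $W'$-weight of each survivor is at least its old $W$-weight. □

There are $2^{O(d/\epsilon)}$ choices of $(K_i)$, and the algorithm tries all of them. For each, it seeks a list of large $W'$-weight that satisfies

$$\#\{y:y_i\le r\}\le\sigma_i(r)\qquad\text{for all }i,r. \tag{2}$$

The maps $\sigma_i$ are increasing, so they turn such a list into a packing.

### 2.2. The Dynamic Program

Let $k_i=32K_i$, $M=\sum_ik_i=O(d/\epsilon)$, and $L=\lfloor\log T\rfloor$. For $b\ge0$, *block* $b$ of coordinate $i$ consists of the ranks

$$k_i(2^b-1)<r\le k_i(2^{b+1}-1).$$

Write $b_i(r)$ for the block containing $r$. Divide each block $b\le L$ into $k_i$ *cells* of $2^b$ consecutive ranks. Over all coordinates, there are $M$ cells for each such $b$. Write $J\preceq I$ if the cells $J$ and $I$ belong to the same coordinate and $J$ is not after $I$.

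We work on the complete binary tree with depths $0,\dots,L$. At depth $\ell$, a cell $I$ in block $b$ has *height* $h_I=b-\ell$. It is *sparse* if $h_I\le0$ and *dense* otherwise. A node's even share of the cell is $2^{h_I}$ ranks. We will record the use of sparse cells exactly and the use of dense cells approximately.

**Definition 2.** A *state* at depth $\ell$ is an integer vector $(z_I)$, indexed by the cells, with

$$\sum_I(1+|h_I|)\,|z_I|\le10^4M.$$

Its *profile* is

$$s(I)=\sum_{J\preceq I,\ J\text{ sparse}}z_J+\sum_{J\preceq I,\ J\text{ dense}}\left(2^{h_J}+(5/3)^{h_J}z_J\right).$$

The *tolerance* $\tau_\ell(I)$ is $(5/3)^{h_I}$ for a dense cell and $0$ for a sparse cell.

For a tuple $y$, let

$$a_\ell(y)=\sum_{i:\ b_i(y_i)\le\ell}\bigl(2+\ell-b_i(y_i)\bigr).$$

Call $y$ a *candidate* at depth $\ell$ if $a_\ell(y)\le M$ and each $y_i$ is either the first rank of a sparse cell or the first rank of block $\ell+1$. Put $u_y(I)=1$ if $y$ has a rank in a sparse cell $J\preceq I$, and $u_y(I)=0$ otherwise.

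**Definition 3.** A *plan* assigns to each node $v$ a state, with profile $s_v$, and a candidate $y^v$. At every node $v$ of depth $\ell$, it satisfies

$$u_{y^v}(I)+\sum_{w\text{ child of }v}s_w(I)\le s_v(I)+3\tau_\ell(I)\qquad\text{for all cells }I. \tag{3}$$

The root state is $1$ on block 0 and $0$ elsewhere, so its profile at $I$ is the last rank of $I$. The weight of the plan is $\sum_vW'(y^v)$.

**Lemma 2.** *A plan of maximum weight can be computed, as a table of choices indexed by depth and state, in time $2^{O(M)}(\log T)^{O(1)}$. The candidates of every plan satisfy (2).*

**Proof.** The number of states at one depth is at most

$$2^{10^4M}\prod_I\sum_{z\in\mathbb Z}2^{-(1+|h_I|)|z|}\le2^{10^4M}\prod_I\left(1+2^{1-|h_I|}\right)\le2^{10^4M}e^{6M}.$$

They can be listed by backtracking. A candidate is determined by the indicator vector of its sparse cells, and this vector is a state. So the same bound holds for candidates. Working upward, we compute the best subtree for each depth and state by trying every candidate and every pair of child states.

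Now let $r$ lie in a cell $I$ of block $b$ in coordinate $i$. Summing (3) over all nodes gives

$$\sum_vu_{y^v}(I)\le r+(2^b-1)+3\sum_{\ell<b}2^\ell(5/3)^{b-\ell}\le r+31(2^b-1).$$

Indeed, the tolerance term is zero for $b=0$, and is at most $15\cdot2^b\le30(2^b-1)$ otherwise.

A candidate with $y_i\le r$ that is not counted on the left has depth less than $b$. There are $2^b-1$ nodes at those depths. The full count is thus at most $r+32(2^b-1)$. This is at most $\sigma_i(r)$, because $r>32K_i(2^b-1)$. A rank $r$ beyond block $L$ exceeds the number of nodes, so (2) holds there as well. □

### 2.3. Proof for Monotone Arrays

Theorem 1 follows from Lemma 2 and the next lemma. Expanding the best plan into a perfect matching takes $O(dT\log T)$ further steps.

**Lemma 3.** *For the integers $K_i$ of Lemma 1, some plan has weight at least $(1-5\epsilon)\mathrm{OPT}$.*

**Proof.** List the infinite matching of Lemma 1 as $x^1,x^2,\dots$, with $W'$-weights $\omega_1\ge\omega_2\ge\cdots$. At most $T$ of these weights are positive. *Class* $j$ consists of the tuples $x^t$ with $2^j\le t<2^{j+1}$. A tuple $x$ of class $j$ is *regular* if $a_j(x)\le M$.

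*Step 1: Irregular tuples have little weight.* For $x$ in class $j$, let $\phi(x)=\sum_i\max\{0,\log(2^j/x_i)\}$. Ranks within a coordinate are distinct, so the sum of $\phi$ over the class is at most

$$d\sum_{r\le2^j}\log(2^j/r)\le2d\cdot2^j.$$

Hence at most $\epsilon2^j$ tuples of the class have $\phi>2d/\epsilon$. Every other tuple is regular, because $x_i<k_i2^{b_i(x_i)+1}$ and $k_i\ge256/\epsilon$ give

$$a_j(x)\le\phi(x)+\sum_i(3+\log k_i)\le M.$$

The irregular tuples therefore weigh at most $\epsilon\sum_j2^j\omega_{2^j}\le2\epsilon\sum_t\omega_t$.

*Step 2: Balanced halving.* We give each node $v$ of depth $\ell$ a set $S_v$ consisting of $2^{j-\ell}$ tuples from each class $j\ge\ell$. The root receives all tuples. The single tuple $x(v)$ of class $\ell$ stays at $v$, and the others are divided between its children.

For a dense cell $I$, let $m_v(I)$ count the tuples of $S_v$ with a rank in $I$. For a sparse cell, count only the regular ones. We maintain

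$$A_v:=\sum_{I\text{ sparse}}(2+|h_I|)\,m_v(I)\le4000M,\qquad D_v:=\sum_{I\text{ dense}}(2/3)^{h_I}\left|m_v(I)-2^{h_I}\right|\le500M. \tag{4}$$

At the root, $A_v\le2M$ and $D_v=0$.

Suppose that (4) holds at a node $v$ of depth $\ell<L$. Pair the tuples within each class of $S_v\setminus\{x(v)\}$. Independently for each pair, give its members opposite signs at random, and send each tuple to the child named by its sign. For a nonnegative, finitely supported function $f$ on these tuples, let $Z(f)$ be its signed sum. The children receive the totals $(\sum f\pm Z(f))/2$, and $\mathbb E|Z(f)|\le(\sum f^2)^{1/2}$.

Let $Z_I$ be the signed sum for the indicator of a dense cell $I$. Then

$$\mathbb E|Z_I|\le m_v(I)^{1/2}\le2^{h_I/2}+\left|m_v(I)-2^{h_I}\right|^{1/2}.$$

Put $Y=\sum_{I\text{ dense}}(2/3)^{h_I}|Z_I|$. Summing a geometric series and applying Cauchy–Schwarz gives

$$\mathbb EY\le17M+\sqrt{2MD_v}\le49M.$$

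Next let $f=a_{\ell+1}$ on regular tuples and $f=0$ on the others. Since $a_j$ is nondecreasing in $j$, we have $f\le M$. In passing to depth $\ell+1$, the coefficient of a sparse cell grows by a factor of at most $3/2$, and the cells of height 1 become sparse. Therefore

$$\sum f\le\tfrac32A_v+2\sum_{I:\,h_I=1}m_v(I)\le\tfrac32A_v+2\left(2M+\tfrac32D_v\right)\le7504M,$$

and $\mathbb E|Z(f)|\le87M$.

By Markov's inequality, some choice of signs has $Y\le147M$ and $|Z(f)|\le261M$. For either child $w$,

$$A_w\le\tfrac12(7504+261)M<4000M,\qquad D_w\le\tfrac34(D_v+d+Y)\le486M.$$

In the second bound, deviations are halved while coefficients grow by $3/2$, and the term $d\le M$ accounts for removing $x(v)$. This proves (4) at every node.

*Step 3: Encoding the counts.* Fix a node $v$ of depth $\ell$, and put $Q_v(I)=\sum_{J\preceq I}m_v(J)$. On sparse cells, set $z_I=m_v(I)$.

In each coordinate, list the dense cells in increasing order. Let the $j$th have height $h_j$ and deviation $e_j=m_v(I_j)-2^{h_j}$. Starting from $\rho_0=0$, let $z_j$ be $(\rho_{j-1}+e_j)/(5/3)^{h_j}$ rounded toward zero, and put

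$$\rho_j=\rho_{j-1}+e_j-(5/3)^{h_j}z_j.$$

Then $|\rho_j|<(5/3)^{h_j}$, so the resulting profile satisfies $|s_v-Q_v|\le\tau_\ell$. Rounding toward zero also gives

$$(5/3)^{h_j}|z_j|+|\rho_j|\le|\rho_{j-1}|+|e_j|.$$

Multiply by the nonincreasing factors $(2/3)^{h_j}$, and sum over $j$ and over the coordinates. This yields

$$\sum_{I\text{ dense}}(10/9)^{h_I}|z_I|\le D_v.$$

Since $1+h\le9(10/9)^h$, we obtain $\sum_I(1+|h_I|)|z_I|\le A_v+9D_v\le10^4M$. Thus $z$ is a state. At the root we use the prescribed state instead, whose profile is at least $Q_v$.

*Step 4: Choosing the candidates.* If $x(v)$ is regular, move each of its ranks that lies in a sparse cell to the first rank of that cell. Move its other ranks to the first rank of block $\ell+1$. This gives a candidate $y^v\le x(v)$. If $x(v)$ is irregular, let $y^v$ have the first rank of block $\ell+1$ in every coordinate.

A cell that is sparse at $v$ is also sparse at its children. Comparing counts cell by cell therefore gives $u_{y^v}+\sum_wQ_w\le Q_v$. Step 3 and $\tau_{\ell+1}\le\tau_\ell$ now imply (3).

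Every tuple of positive weight has class at most $L$, so it stays at some node. By Step 1, the plan weighs at least $(1-2\epsilon)(1-3\epsilon)\text{OPT}$. □

### 2.4. Proof for Monge Arrays

We now prove Theorem 2, working on $[T]^d$ with its original order.

**Proof of (i).** The *level* of $r\in[T]$ is $\lfloor\log\min\{r,T+1-r\}\rfloor$. The level of a tuple is the least level of its coordinates. A perfect matching has at most $2d\cdot2^j$ tuples of level $j$.

Fix an optimal matching and put $\eta=\epsilon/(2d)$. Divide each axis into intervals so that

- the values in an interval all have the same level;
- for every $j$, an interval that is not a singleton is used by at most $\eta2^j$ tuples of level $j$.

To obtain the second property, list the values used by level-$j$ tuples in order and make every $\lceil\eta2^j\rceil$th one a singleton. Thus $m=O(d^2\log T/\epsilon)$ intervals per axis suffice.

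We claim that permuting values within intervals changes the weight by at most $\epsilon\,\text{OPT}$. Such permutations preserve levels and both properties, so we may treat one coordinate at a time. Write a tuple as $(r,z)$, where $r$ is the coordinate being changed.

By the Monge property, $g_r(z)=W(r+1,z)-W(r,z)$ is nonincreasing in $z$. For $1\le s\le(T+1)/2$, put $\bar s=T+1-s$ and

$$o_r(s)=g_r(s\mathbf1)-g_r(\bar s\mathbf1),\qquad \Gamma(s)=\sum_{r=s}^{\bar s-1}o_r(s).$$

Both are nonnegative and nonincreasing in $s$. Moreover, $o_r(s)$ bounds the difference between any two values of $g_r$ on the box $[s,\bar s]^{d-1}$.

By telescoping, $\Gamma(s)\le W(\bar s,s\mathbf1)+W(s,\bar s\mathbf1)$, and $\Gamma(s)=0$ if $s=\bar s$. The tuples $(T+1-r,r\mathbf1)$ form a perfect matching. Hence

$$\sum_j2^j\,\Gamma(2^j)\le2\sum_s\Gamma(s)\le2\,\text{OPT}.$$

Subtract $W(r,\lceil T/2\rceil\mathbf1)$ from $W(r,z)$. This shifts all perfect matchings by the same amount. After the subtraction, a level-$j$ tuple that moves within an interval $I$ changes weight by at most $\sum_{r:\,r,r+1\in I}o_r(2^j)$. Such an interval lies in $[2^j,T+1-2^j]$. The change for one coordinate is therefore at most $\sum_j\eta2^j\Gamma(2^j)\le2\eta\,\text{OPT}$, which proves the claim.

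The algorithm tries all $N^{O(m)}$ systems of intervals. For each, it replaces $W$ by its average on every product of intervals. It solves the averaged problem by dynamic programming over the number of values used in each interval, with at most $(T+1)^{dm}$ states.

The averaged weight of a matching equals its expected true weight after independent uniform permutations within the intervals. By the claim, some system has averaged optimum at least $(1-\epsilon)\text{OPT}$. The method of conditional expectations recovers a matching of at least that true weight. Finally, $m=O(\log^2N/\epsilon)$. □

**Proof of (ii).** Solve the linear relaxation of (1). After scaling, this gives a distribution $\mu$ on $[T]^d$ with uniform marginals and $T\,\mathbb E_\mu W\ge\text{OPT}$. Draw $T$ tuples independently from $\mu$, one after another. Whenever a drawn value is already in use, replace it by a uniformly random unused value of that coordinate.

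After $s$ draws, the used set in each coordinate is a uniform $s$-subset. Condition on the next draw $z$, and let $Z$ be its repaired version. Then $\Pr(Z_i\ne z_i)=s/T$ for every $i$.

Among distributions with given marginals, the expectation of a Monge array is minimized when all coordinates are nondecreasing functions of one uniform variable. This is the northwest corner rule of Bein et al. (1995). Applied to the marginals of $Z$, that distribution puts mass at least $1-2s/T$ on $z$. Since $W\ge0$, the expected total weight is at least

$$\sum_{s=0}^{T-1}\max\{0,1-2s/T\}\,\mathbb E_\mu W\ge\text{OPT}/4.\qquad\square$$

## 3. Lower Bounds

**Theorem 3.** *Assume Gap-ETH. There is an absolute constant $c>0$ such that the following hold for explicitly given monotone Monge arrays.*

*(i) For each fixed $d\ge12$, no algorithm finds a $(1-\epsilon)$-approximation for all $\epsilon$ and $T$ in time $2^{cd/\epsilon}T^{O(1)}$.*

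*(ii) For each fixed $\epsilon\in(0,c)$, no algorithm finds a $(1-\epsilon)$-approximation for all $d$ and $T$ in time $O\bigl(2^{cd/\epsilon}N^{c/(\epsilon\log(1/\epsilon))}\bigr)$.*

**Theorem 4.** *Assume Gap-ETH. There are constants $c,\epsilon_0>0$ such that no algorithm finds a $(1-\epsilon_0)$-approximation for all explicitly given Monge arrays in time $O\bigl(N^{c\log N/(\log\log N)^2}\bigr)$.*

Let $H$ be a graph with $n$ vertices, maximum degree at most 3, and independence number $\alpha(H)$. The standard gap-preserving reductions from 3-SAT to this independent set problem have linear size (Papadimitriou and Yannakakis 1991, Alimonti and Kann 2000). Gap-ETH therefore gives constants $\gamma,\delta>0$ such that

$$\text{no algorithm estimates }\alpha(H)\text{ within }\delta n\text{ in time }O(2^{\gamma n}). \tag{5}$$

### 3.1. Two Building Blocks

The first lemma distributes the vertices among players and the edges among coordinates.

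**Lemma 4.** *Let $q\ge1$ and $P\ge n/q+4$ be integers. In polynomial time, one can give each vertex $v$ an owner $p(v)\in[P]$, and each edge $e$ a coordinate $i(e)\in[6q-1]$ and a value $r(e)\in[P]$, so that*

- *each player owns at most $q$ vertices, no two of them adjacent;*
- *the edges that meet one player's vertices have distinct coordinates;*
- *edges with the same coordinate have distinct values.*

**Proof.** Color $H$ greedily with four colors, and divide the color classes into groups of at most $q$ vertices. There are at most $n/q+4$ groups. Give each to a different player. An edge shares an owner with at most $6q-2$ other edges, so a greedy coloring supplies $i(e)$. Let $r(e)$ be the smaller of the owners of its two ends. □

An *upward clause* is a disjunction of conditions $x_i\ge r$. A *downward clause* is a disjunction of conditions $x_i\le r$. We write $\mathbb I[\cdot]$ for an indicator.

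**Lemma 5.** *If $U$ is an upward clause and $D$ is a downward clause, then $\mathbb I[U]\,\mathbb I[D]$ is Monge. In particular, $\mathbb I[U]$ is monotone and Monge.*

**Proof.** The set where $U$ fails is closed downward and under $\vee$. The set where $D$ fails is closed upward and under $\wedge$. If one of $x,y$ lies in their union, so does one of $x\wedge y,x\vee y$. If both $x$ and $y$ do, then both $x\wedge y$ and $x\vee y$ do. This is the Monge inequality. For the last statement, take $D$ to be always true. □

### 3.2. Monotone Monge Arrays

We first encode $H$ in an unrestricted array. We then give every coordinate a mirror copy, which lets us express negations by upward clauses.

**Lemma 6.** *For integers $q\ge1$ and $T\ge n/q+4$, there is an integer monotone Monge array on $[T]^{12q}$ with*

$$\mathrm{OPT}=B+\alpha(H)\le840qT^2.$$

*The number $B$ and each entry are computable in time polynomial in $qT$.*

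**Proof.** Apply Lemma 4 with $P=T$, and use coordinates $0,\dots,6q-1$. For a vertex $v$, let $C_v(x)$ be the condition

$$x_0=p(v)\quad\text{and}\quad x_{i(e)}=r(e)\ \text{ for every edge }e\ni v.$$

Put $F(x)=\sum_v\mathbb I[C_v(x)]$.

In a perfect matching, each $C_v$ holds for at most one tuple. The conditions of adjacent vertices cannot both hold, since two different tuples would then share a value. Conversely, the conditions of an independent set prescribe at most one value per player and coordinate, and no value for two players. They therefore extend to a perfect matching. So the optimum of $F$ is $\alpha(H)$.

Write $C_v$ as a conjunction of $m_v\le8$ literals $\lambda_j$, using $x_i\ge r$ and $x_i\le r$ for each equation $x_i=r$. Considering the first false literal shows that

$$\mathbb I[C_v]=\sum_{j=1}^{m_v}\mathbb I[\neg\lambda_1\vee\dots\vee\neg\lambda_{j-1}\vee\lambda_j]-(m_v-1).$$

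Add a mirror coordinate $\bar x_i$ for each $i$. In these clauses, write each negated literal as a weak inequality, and then replace every condition $x_i\le r$ by $\bar x_i\ge T+1-r$. All clauses become upward clauses. Let $G(x,\bar x)$ count the true ones. Then

$$G(x,\bar x)=F(x)+\sum_v(m_v-1)\qquad\text{if }\bar x_i=T+1-x_i\text{ for all }i. \tag{6}$$

A unit change in $\bar x_i$ crosses one threshold, which can come from at most two equations $x_i=r$. Each equation occurs in at most two conditions $C_v$ if $i\ge1$, and in at most $q$ if $i=0$. Thus $G$ changes by at most $\Lambda_i$, where $\Lambda_0=16q$ and $\Lambda_i=32$ otherwise. Define

$$W(x,\bar x)=G(x,\bar x)+\sum_i2\Lambda_i\min\{x_i+\bar x_i,\ T+1\}.$$

A concave nondecreasing function of a sum is monotone and Monge. With Lemma 5, this shows that $W$ has both properties.

In any perfect matching, the numbers $x_i+\bar x_i$ add up to $T(T+1)$. So the $i$th added term contributes

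$$2\Lambda_iT(T+1)-\Lambda_i\sum_{\text{tuples}}|x_i+\bar x_i-T-1|.$$

Replacing every $\bar x_i$ by $T+1-x_i$ preserves feasibility and removes these penalties. The loss in $G$ is at most the penalties removed. Some optimal matching is therefore mirrored, and (6) gives $\text{OPT}=B+\alpha(H)$ with

$$B=2T(T+1)\sum_i\Lambda_i+T\sum_v(m_v-1).$$

Since $\sum_i\Lambda_i\le208q$ and $n\le qT$, we have $\text{OPT}\le832qT^2+7nT+n\le840qT^2$. □

**Proof of Theorem 3.** Suppose that $qT\le6n$ and $\epsilon\le\delta/(5040T)$. By Lemma 6, a $(1-\epsilon)$-approximation determines $\alpha(H)$ within $840\epsilon qT^2\le\delta n$. We choose the parameters in two ways, for large $n$. The constants in the exponents below depend only on $\delta$.

For (i), take $q=\lfloor d/12\rfloor$, $T=\lceil n/q\rceil+4$, and $\epsilon=\delta/(5040T)$. Add $d-12q$ coordinates on which $W$ does not depend. Then $qT\le6n$ and $d/\epsilon=O(n)$. The array has size polynomial in $n$. The supposed algorithm would take time $2^{O(cn)}$ times a polynomial, contradicting (5) for small $c$.

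For (ii), take $T=\lfloor\delta/(5040\epsilon)\rfloor$, which is at least 8 for small $c$. Let $q=\lceil2n/T\rceil$ and $d=12q$. Then $T\ge n/q+4$, $qT\le6n$, and

$$d/\epsilon=O(n),\qquad\log N=O(n\epsilon\log(1/\epsilon)).$$

Writing the array and running the supposed algorithm would take time $2^{O(c\log(1/c)n)}$. This again contradicts (5) for small $c$. □

### 3.3. Monge Arrays Without Monotonicity

In Lemma 6, the offset $B$ is about $T$ times larger than $n$, so the relative gap is only of order $1/T$. Without monotonicity, we can make each term vanish on all but one tuple of a matching. The offset then drops to $O(n)$.

This costs two extra coordinates per player, so we use about $\sqrt n$ players with about $\sqrt n$ vertices each. A similar square-root balance underlies the quasi-polynomial lower bounds of Aaronson et al. (2014).

**Lemma 7.** *There is an integer Monge array with $d,T=\Theta(\sqrt n)$ and $\mathrm{OPT}=B-n+\alpha(H)$, where $B=O(n)$. The number $B$ and each entry are computable in time polynomial in $n$.*

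**Proof.** Apply Lemma 4 with $q=\lceil\sqrt n\rceil$ and $P=q+4$, and let $T=2P$. Besides coordinate 0 and the $6q-1$ edge coordinates, use $q$ vertex coordinates. Give each vertex $v$ one of them, $i(v)$, so that vertices with the same owner receive different ones. Give each player $t$ two further coordinates $a_t,b_t$, and define the flags

$$\varphi_t=\mathbb I[x_{a_t}\ge T],\qquad\psi_t=\mathbb I[x_{b_t}\le1].$$

The array is the weighted sum of the following terms.

- Each player $t$ has three terms of weight $q$:
$$\varphi_t\psi_t,\qquad\varphi_t\,\mathbb I[x_0\le t],\qquad\psi_t\,\mathbb I[x_0\ge t].$$
- Each vertex $v$, with owner $t$, has a *selection term* $\varphi_t\,\mathbb I[x_{i(v)}\le2t-1]$ of weight 1.
- For each edge $e\ni v$, the vertex $v$ has two more terms of weight 1:
$$\varphi_t\,\mathbb I[x_{i(e)}\le2r(e)],\qquad\psi_t\,\mathbb I[x_{i(v)}\ge2t\ \text{ or }\ x_{i(e)}\ge2r(e)].$$

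By Lemma 5, the array is Monge. Let $B\le3qP+7n=O(n)$ be the total weight of the terms. In a perfect matching, each flag belongs to exactly one tuple, so each term is earned at most once.

Call a vertex *good* if all its terms and all its owner's terms are earned. The unearned weight is at least the number of vertices that are not good. If $v$ is good, a single tuple holds both flags of $t=p(v)$, and it has $x_0=t$. The terms of $v$ force $x_{i(e)}=2r(e)$ in this tuple for every $e\ni v$. Adjacent good vertices would thus give two different tuples that share a value. Hence the good vertices are independent, and $\text{OPT}\le B-n+\alpha(H)$.

Conversely, let $S$ be a maximum independent set. Give the tuple of player $t$ both its flags and $x_0=t$. For each vertex $v$ owned by $t$, set $x_{i(v)}=2t-1$ if $v\in S$, and $x_{i(v)}=2t$ otherwise. For each edge $e$, give the values $2r(e)$ and $2r(e)-1$ of coordinate $i(e)$ to the owners of its ends. If one end is in $S$, its owner receives $2r(e)$.

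By Lemma 4, these prescriptions do not conflict, so they extend to a perfect matching. It earns every term except the selection terms of the vertices outside $S$. □

**Proof of Theorem 4.** In Lemma 7, $\text{OPT}=O(n)$. For a small constant $\epsilon_0$, a $(1-\epsilon_0)$-approximation therefore determines $\alpha(H)$ within $\delta n$. Also, $\log N=\Theta(\sqrt n\log n)$. The array can thus be written in time $2^{o(n)}$, and

$$N^{c\log N/(\log\log N)^2}=2^{O(cn)}.$$

For small $c$, this contradicts (5). □

## 4. Applications

### 4.1. The Best Polynomial Running Time

**Proposition 1.** *For $0<\epsilon\le1/2$, monotone arrays admit a $(1-\epsilon)$-approximation in time $N^{O(1/(\epsilon\log(1/\epsilon)))}$. Under Gap-ETH, this exponent is optimal up to a constant factor for all sufficiently small $\epsilon$, even for monotone Monge arrays.*

**Proof.** If $T\ge\epsilon^{-1/2}$, apply Theorem 1 and use $2^d=N^{1/\log T}$. Otherwise, solve (1) exactly by dynamic programming over the sets of used values. This takes time $2^{O(dT)}\le N^{O(\epsilon^{-1/2})}$, which is within the stated bound. The lower bound is Theorem 3(ii). □

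The upper bound also covers monotone arrays with a $\beta$-cost-sharing scheme, for which Agrawal et al. (2012) obtain the ratio $1/(2\beta)$.

### 4.2. Worst-Case Distributions

Theorem 1 also applies to the inner maximization of the distributionally robust model, whatever the correlation gap of the cost function.

**Proposition 2.** *Let $f$ be a nonnegative nondecreasing function of $d$ real variables, given by a value oracle. Suppose that the prescribed marginals have probabilities that are multiples of $1/T$. In time $2^{O(d/\epsilon)}T^{O(1)}$, one can find a joint distribution with these marginals whose expected cost is at least $1-\epsilon$ times the largest possible.*

**Proof.** Represent each marginal by a sorted list of $T$ equally likely values, and let $W$ be the resulting array. The largest expectation is $\Lambda/T$, where $\Lambda$ is the value of the linear relaxation of (1). Note that $\Lambda\ge\max W$.

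Copy each index $R=\lceil2dT/\epsilon\rceil$ times. A basic optimal solution of the relaxation has at most $dT$ positive entries. Multiplying it by $R$ and rounding down gives a partial matching of the enlarged array with weight at least

$$R\Lambda-dT\max W\ge(1-\epsilon/2)R\Lambda.$$

Apply Theorem 1 to the enlarged array with accuracy $\epsilon/2$, and return the uniform distribution on the resulting tuples. □

## 5. Conclusions

For monotone Monge arrays, the ratio $1-1/e$ can be raised to $1-\epsilon$ in time polynomial in the size of the array. Under Gap-ETH, the exponent $d/\epsilon$ in the cost of doing so is optimal in the two regimes of Theorem 3. The constants in our algorithm are large, and we make no claim that it is practical.

Our lower bound does not cover the fixed dimensions $3\le d\le11$. For Monge arrays without monotonicity, we have determined neither the best polynomial-time ratio nor the exact quasi-polynomial exponent.
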